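# Gradient Coding with Optimally Partitioned Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block sampling compresses a data matrix by drawing whole groups of rows. Gradient coding can emulate it, by replicating the groups across servers and adding the first responses. In both, the groups are usually taken as given. In this paper, we ask how much is gained by choosing them. For a matrix with $d$ columns, split into $K$ blocks of $\tau$ rows, we show that the worst-case answer is governed by

$$\Lambda=\min\Big\{d,\ 1+\frac d\tau+\frac{\ln K}{\ln(2+\frac\tau d\ln K)}\Big\}.$$

With the best partition and sampling distribution, $\Theta(\Lambda\log(1/\delta)/\epsilon^2)$ blocks are necessary and sufficient for an $\ell_2$-subspace embedding with small error $\epsilon$ and small failure probability $\delta\le1/d$. The normalized squared gradient error after $q$ responses is $O(\Lambda/q)$ without decoding, and no decoder improves this order when $\Lambda\le q\le\sqrt K/32$. Our partitions come from a polynomial-time algorithm which, for every matrix, minimizes the sum of the squared spectral norms of the blocks to within a constant factor. We also determine how much overlap between blocks removes the dependence on $K$.

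**Index Terms:** Coded Computing, Stragglers, Leverage Scores, Subspace Embedding, Matrix Paving, Kadison–Singer Problem.

## I. Introduction

In this work we study how the rows of a least squares problem should be grouped before they are given to the servers of a network. Our starting point is the gradient coding (GC) scheme of Charalambides, Pilanci and Hero [1]. There, $A\in\mathbb R^{N\times d}$ is cut into $K$ blocks of $\tau$ rows, and each block is replicated in proportion to its *block leverage score*. The central server adds the first $q$ rescaled partial gradients it receives, which amounts to sketching $A$ with $q$ sampled blocks.

Sampling individual rows gives an $\ell_2$-subspace embedding after $O(d\log(2d/\delta)/\epsilon^2)$ draws, so one hopes that $\tau$ times fewer blocks suffice. This is the assertion of [1, Theorem 1]. The tail bound behind it has an exponent of order $q\epsilon^2/d$, however, and does not yield the factor $1/\tau$. Indeed, a block of $\tau$ parallel rows is worth only one row. That example could be blamed on a poor grouping, which raises our question: *if the partition and the sampling distribution may both be chosen, what is a block of $\tau$ rows worth?*

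The answer is that $d$ is replaced by the quantity $\Lambda$ of the abstract, which has three notable regimes:

- If $\tau\ln K\le d$, then $\Lambda=\Theta(d/\tau)$, so the full saving is available for every matrix.
- If $\tau=\Theta(d)$ and $d\ge\ln K$, then $\Lambda=\Theta(\log K/\log\log K)$, although $d/\tau$ is constant.
- If $\tau\ge dK^{\Omega(1)}$, then $\Lambda=\Theta(1)$.

Thus, unlike row sampling, optimal block sampling becomes harder as the number of data points grows. The reason is that a block has a single sampling probability, whereas the leverage scores may occupy many scales.

Our main contributions are:

1. a constant-factor approximation algorithm for minimizing $\sum_i\|A_i\|^2$ over partitions into equal blocks $A_i$ (Theorem 1),
2. the worst-case order of this minimum, for all $N,d,\tau$ (Theorem 2),
3. matching bounds for subspace embedding, and a matrix for which block leverage scores need $\Omega(\min\{d,K\})$ blocks under *every* partition (Theorem 3),
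4. a GC scheme without decoding for random and adversarial stragglers, with a converse for arbitrary decoders (Theorems 4 and 5),
5. the optimal trade-off when blocks may overlap (Theorem 6).

The rest of this section reviews related work, and Section II gives the background. Subsections III-A and III-B solve the partitioning problem, and Subsections III-C to III-E apply the solution. Section IV lists what remains open. Two technical lemmas are proved in the appendices.

### A. Related Work on Block Sampling and Paving

Block leverage scores appear in [1]–[3], and Manoj and Ovsiankin [4] treat more general block norms. These works take the partition as input. Oblivious sketches, including the recent block constructions of [5], mix the rows instead of grouping them.

The closest work to ours is that of Needell and Ward [6] on batched stochastic gradient descent. The objective $\sum_i\|A_i\|^2$, and the use of spectral norms as sampling weights, are theirs. They make approximate minimization of this objective the first step of their procedure, and analyze orthonormal and incoherent systems. Csiba and Richtárik [7] instead draw a fresh batch at each iteration. We know of no earlier constant-factor algorithm for general matrices, and of no earlier lower bound that grows with $K$.

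Row pavings control the *largest* block norm, and are usually studied for rows of equal norm [8]. In that case, the solution of the Kadison–Singer problem by Marcus, Spielman and Srivastava [9] gives the optimal order. We use its discrepancy form, due to Kyng, Luh and Song [10], and the algorithm of Ezeunala and Jiang [11]; see also [12], [13]. Our rounding follows the bit-by-bit method of Lovász, Spencer and Vesztergombi [14]. Table I compares the resulting bounds.

| Partition | Assumption | Bound on $\sum_i\lVert U_i\rVert^2$ |
|---|---|---|
| Arbitrary, as in [1]–[4] | None | $d$ |
| Sorted by row norm [6] | Incoherent rows | $O(1+d/\tau)$ |
| From [9] | Equal row norms | $O(1+d/\tau)$ |
| From [9], on dyadic norm classes | None | $O(d/\tau+\log K)$ |
| *This work* | None | $O(\Lambda)$, and this is tight |

*Table I: Bounds for $U^\top U=I_d$. The two rows based on [9] are routine consequences of it.*

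### B. Related Work on Approximate GC

GC was introduced in [15]. Approximate codes and their limits are studied in [16]–[19], where the assignment does not depend on the data and the error is measured on the decoding coefficients. The schemes of [20] and [1] replicate according to row norms and block leverage scores respectively. Our converse concerns the gradient itself, and allows the partition, the replication and the decoder all to depend on $A$.

## II. Notation and Background

Throughout, $A\in\mathbb R^{N\times d}$ is nonzero with rows $a_j^\top$, and $d\le N=K\tau$ with $K\ge2$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $A_{(\mathcal C)}$ for the submatrix with row set $\mathcal C$. The letter $U$ denotes an $N\times d$ matrix with orthonormal columns. The symbols $C$ and $c_0$ denote positive absolute constants, which may change between statements.

### A. Partitions

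A *$\tau$-partition* divides the rows into $K$ sets of size $\tau$, giving blocks $A_1,\dots,A_K$. Its *cost* is $\sum_i\|A_i\|^2$, and $\kappa_\tau(A)$ is the least cost. Since $A^\top A=\sum_iA_i^\top A_i$ and each block has rank at most $\tau$,

$$\max\{\|A\|^2,\ \|A\|_F^2/\tau\}\le\kappa_\tau(A)\le\|A\|_F^2. \tag{1}$$

For $\rho,X\ge1$ define

$$\Lambda_\rho(X)=\min\Big\{\rho,\ 1+\frac\rho\tau+\frac{\ln X}{\ln(2+\frac\tau\rho\ln X)}\Big\},$$

so that $\Lambda=\Lambda_d(K)$. This function is at least 1, is nondecreasing in $\rho$ and $X$, and satisfies

$$\Lambda_\rho(X^2)\le2\Lambda_\rho(X),\qquad\Lambda_\rho(16X)\le\Lambda_\rho(X)+4. \tag{2}$$

### B. Subspace Embedding

Given a $\tau$-partition and a distribution $p$ on its blocks, the *block sketch* $S$ draws $q$ blocks independently from $p$ and rescales block $i$ by $1/\sqrt{qp_i}$. Let $U$ be an orthonormal basis for the columns of a full-rank $A$. We call $S$ an *$(\epsilon,\delta)$-embedding* if

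$$\Pr\big[\|I_d-U^\top S^\top SU\|\le\epsilon\big]\ge1-\delta.$$

The block leverage score distribution is $\Pi_i=\|U_i\|_F^2/d$.

### C. Expansion Networks

Following [1], an *expansion network* consists of a $\tau$-partition and replication numbers $r_i\ge1$ with $\sum_ir_i=m$. Block $i$ and its labels are stored by $r_i$ of the $m$ servers, each server storing one block. We put $p_i=r_i/m$.

At a point $x$ with residual $z=Ax-b$, the gradient is $g=2A^\top z=\sum_ig_i$, where $g_i=2A_i^\top z_i$. The error of an estimate $\hat g$ is its worst case over the labels:

$$\mathrm{err}=\sup_{z\ne0}\frac{\mathbb E\|\hat g-g\|^2}{4\|z\|^2}.$$

With *random stragglers*, a uniformly random set of $q$ servers responds. With *adversarial stragglers*, we also maximize over all sets of at most $s$ silent servers. The estimate $\hat g=0$ has $\mathrm{err}=\|A\|^2$.

### D. Matrix Inequalities

**Fact 1** ([10], [11, Theorem 1.1]). *For any real vectors $w_1,\dots,w_n$ there are signs $\sigma_e\in\{\pm1\}$ with*

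$$\Big\|\sum_e\sigma_ew_ew_e^\top\Big\|\le13\,\Big\|\sum_e\|w_e\|^2w_ew_e^\top\Big\|^{1/2}.$$

*If the matrices $w_ew_e^\top$ are rational, such signs can be found in deterministic polynomial time.*

Existence, with constant 4, is from [10]. We need [11] only for the running time.

**Fact 2** (Matrix Chernoff bound [21]). *Let $M_1,\dots,M_q$ be independent positive semidefinite $d\times d$ matrices with $\|M_t\|\le R$ and $\sum_t\mathbb EM_t=I_d$. For $0<\epsilon<1$, we have $\Pr[\|I_d-\sum_tM_t\|>\epsilon]\le2de^{-\epsilon^2/(3R)}$. The same bound holds for uniform sampling without replacement from a finite family [22].*

We also use that, for a positive semidefinite matrix,

$$\left\|\begin{pmatrix}P&R\\R^\top&Q\end{pmatrix}\right\|\le\|P\|+\|Q\|. \tag{3}$$

## III. Coded Computing from Optimal Partitions

In this section, we first describe $\kappa_\tau(A)$ by a convex program and determine its worst-case value. We then show that it controls both sketching and GC.

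### A. Partitioning Algorithm

We let each row choose among $O(\log K)$ norm budgets. Put $T=\lceil\log_4K\rceil$ and $\lambda_t=4^{-t}\|A\|^2$ for $0\le t\le T$. Call $y=(y_{jt})$ *feasible* if $y\ge0$, $\sum_ty_{jt}=1$ for all $j$, and $y_{jt}=0$ whenever $\|a_j\|^2>\lambda_t$. Define

$$\Phi(A)=\min_{y\text{ feasible}}\ \sum_{t=0}^T\varphi_t(y),\qquad \varphi_t(y)=\Big\|\sum_jy_{jt}a_ja_j^\top\Big\|+\frac{\lambda_t}\tau\sum_jy_{jt}. \tag{4}$$

This is a semidefinite program, and $\Phi(A)\ge\|A\|^2$ by the triangle inequality. The next lemma rounds its solutions.

**Lemma 1.** *Let $N$ items be assigned fractionally to finitely many bins $\beta$, with weights $y_{j\beta}\ge0$ and $\sum_\beta y_{j\beta}=1$. Let $v_{j\beta}$ be vectors with $\|v_{j\beta}\|^2\le2$ whenever $y_{j\beta}>0$. Suppose each bin has load $\|\sum_jy_{j\beta}v_{j\beta}v_{j\beta}^\top\|\le1$. Then there is an integral assignment within the support of $y$ in which every load is at most $C_1=10^4$. For rational data it can be found in deterministic polynomial time.*

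*Proof.* We remove one binary digit of $y$ at a time, using Fact 1. The details are in Appendix A. ∎

> **Algorithm 1: Spectral Partitioning**
>
> **Input:** $A$, $\tau$. **Output:** a $\tau$-partition.
>
> 1. Find a feasible $y$ with $\sum_t\varphi_t(y)\le2\Phi(A)$.
> 2. For each $t$, open $k_t=\lceil\varphi_t(y)/\lambda_t\rceil$ bins of type $t$.
> 3. For each bin $\beta$ of type $t$, set $y_{j\beta}=y_{jt}/k_t$ and $v_{j\beta}=(a_j/\sqrt{\lambda_t},\,1/\sqrt\tau)\in\mathbb R^{d+1}$.
> 4. Assign the rows to bins by Lemma 1.
> 5. List the rows bin by bin, and cut the list after every $\tau$ rows.

**Theorem 1.** *For every $A$ and $\tau$,*

$$\Phi(A)/6\le\kappa_\tau(A)\le C\,\Phi(A).$$

*Algorithm 1 returns a partition of cost $O(\kappa_\tau(A))$, in deterministic polynomial time when $A$ is rational.*

*Proof.* Consider any division of the rows into classes $\mathcal C_l$, where the rows of $\mathcal C_l$ have squared norm at most $\mu_l$. Assign all of $\mathcal C_l$ to the largest $t\le T$ with $\lambda_t\ge\min\{\mu_l,\|A\|^2\}$. This is feasible, and $\lambda_t\le4\mu_l+\|A\|^2/K$. Hence

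$$\Phi(A)\le\|A\|^2+\sum_l\Big(\|A_{(\mathcal C_l)}\|^2+\frac{4\mu_l|\mathcal C_l|}\tau\Big). \tag{5}$$

Taking the blocks of an optimal partition as the classes, with $\mu_i=\|A_i\|^2$, gives $\Phi(A)\le\|A\|^2+5\kappa_\tau(A)\le6\kappa_\tau(A)$.

We now analyze the algorithm. Feasibility gives $\|v_{j\beta}\|^2\le2$ on the support of $y$. By (3), a bin of type $t$ has load at most $\varphi_t(y)/(\lambda_tk_t)\le1$, so Lemma 1 applies.

After rounding, the first $d$ coordinates show that the rows of such a bin form a matrix of squared norm at most $C_1\lambda_t$. The last coordinate shows that there are at most $C_1\tau$ of them. The bin therefore meets at most $C_1+1$ output blocks. By the triangle inequality, the cost is at most

$$C_1(C_1+1)\sum_tk_t\lambda_t\le C_1(C_1+1)\Big(2\Phi(A)+\tfrac43\|A\|^2\Big)\le C\,\Phi(A).$$

For the running time, note that $k_t\le2N$. Step 1 minimizes a convex function over a product of simplices to additive accuracy $\|A\|^2$, which the ellipsoid method does in polynomial time. To keep the data rational, take $\lambda_0$ to be a power of 4 in $[\|A\|^2,16\|A\|^2]$, round $1/\sqrt\tau$ down to a power of 2, and overestimate each $\varphi_t(y)$ by a factor of at most 2. These changes affect only the constants. ∎

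Some constant loss is unavoidable.

**Proposition 1.** *It is NP-hard to approximate $\kappa_\tau(A)$ within a factor smaller than $7/6$.*

*Proof.* Let $A$ be the edge–vertex incidence matrix of a cubic graph on $n$ vertices, with $\tau=n/2$ and $K=3$. A block has squared norm 2 if its edges form a matching, and at least 3 otherwise. So $\kappa_\tau(A)=6$ if the graph is 3-edge-colorable, and $\kappa_\tau(A)\ge7$ if not. Deciding this is NP-complete [23]. ∎

### B. Worst-Case Cost

Our lower bounds use *flat* matrices. Column $c$ of a flat matrix is the normalized indicator vector of a nonempty row set $\mathcal R_c$, and these sets are disjoint. For a row set $\mathcal K_i$, let

$$f_{ic}=|\mathcal K_i\cap\mathcal R_c|/|\mathcal R_c|$$

be its share of column $c$. The next lemma gives a matrix for which, whatever the blocks and probabilities, half of some column lies in blocks whose probability is small compared with their share.

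**Lemma 2.** *Let $1\le X\le K$ and $\Gamma=\Lambda_d(X)/112$. There is a flat $N\times d$ matrix $U$ with the following property. Let $\mathcal K_1,\mathcal K_2,\dots$ be disjoint sets of at most $\tau$ rows, covering all but at most $N/(8X)$ rows. Let $p_i\ge0$ with $\sum_ip_i\le1$. Then some column $c$ satisfies*

$$\sum_{i:\,f_{ic}>\Gamma p_i}f_{ic}\ge\frac12. \tag{6}$$

*Proof.* We use $L$ levels of $h$ columns each, where a column of level $l$ has support size $n_l$. Put

$$u=\frac\tau d\ln X,\qquad M=\min\Big\{d,\frac{\ln X}{\ln(2+u)}\Big\},\qquad D=\max\{1,d/\tau\},$$

so that $\Lambda_d(X)\le2D+M$.

*Case 1: $\lfloor M/6\rfloor<D$.* Then $M\le12D$, so $\Gamma\le D/8$. Take $L=1$, $h=d$ and $n_1=\lfloor N/d\rfloor$.

*Case 2: $\lfloor M/6\rfloor\ge D$.* Take $L=\lfloor M/6\rfloor$. Then $M\le12L$, so $\Gamma\le L/8$. Set

$$h=\lfloor d/L\rfloor,\qquad B=\lfloor2\tau/h\rfloor,\qquad n_l=\lfloor N/(hX)\rfloor\,B^{l-1}.$$

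Since $d/(2L)\le h\le\tau$, we have $n_1\ge1$ and $B\ge\max\{2,\tau/h\}$. Moreover,

$$B\le\frac{4\tau L}d\le\frac{4u}{6\ln2}\le u,$$

so $B^{2L}\le(2+u)^M\le X$. Give one row to each of the $d-hL<L$ remaining columns. The total number of rows used is at most $hn_1B^L+L\le hn_1B^{2L}\le N$, so the construction fits.

In both cases $hn_1\ge N/(2X)$, and unused rows are zero. Let $\Delta_c$ be one minus the left side of (6), and let $W=\frac1h\sum_c\Delta_c$, summed over the $hL$ columns in levels. It suffices to show that $W\le L/2$.

The quantity $\Delta_c$ is the uncovered fraction of $\mathcal R_c$ plus the sum of the shares $f_{ic}\le\Gamma p_i$. Uncovered rows contribute at most $N/(8Xhn_1)\le1/4$ to $W$. A set with $p_i=0$ contributes nothing. For any other set $\mathcal K_i$, write $\mu=\Gamma p_i$ and separate three kinds of levels.

- Levels with $n_l<1/\mu$ contribute nothing, since each nonzero share exceeds $\mu$.
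- The first level with $n_l\ge1/\mu$ contributes at most $\mu$, since each of its counted shares is at most $\mu$. It also contributes at most $\tau/(hn_l)\le\mu\tau/h$.
- Later levels, which occur only in Case 2, have $n_l\ge B/\mu$. Since $|\mathcal K_i|\le\tau$, together they contribute at most $\mu\tau/(hB)\le\mu$.

Now sum over $i$. In Case 1, $W\le1/4+\Gamma/D\le1/2$. In Case 2, $W\le1/4+2\Gamma\le L/2$. ∎

**Theorem 2.** *Let $\rho=\|A\|_F^2/\|A\|^2$ and $X\ge1$. If at most $\tau$ rows satisfy $\|a_j\|^2>X\|A\|_F^2/N$, which always holds for $X=K$, then*

$$\kappa_\tau(A)\le C\,\Lambda_\rho(X)\,\|A\|^2.$$

*Furthermore, for all $N,d,\tau$,*

$$\Lambda/112\ \le\ \max_{U^\top U=I_d}\kappa_\tau(U)\ \le\ C\Lambda.$$

*Proof.* Normalize $\|A\|=1$, and let $B\ge2$. We apply (5). The exceptional rows form one class with $\mu=1$, which contributes at most 5.

For $0\le l\le\lceil\log_BX\rceil$ let $\mu_l=B^l\rho/N$, and place each other row in the first class $l$ with $\|a_j\|^2\le\mu_l$. That class has $\mu_l\le\rho/N+B\|a_j\|^2$. Since every submatrix has norm at most 1,

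$$\Phi(A)\le8+\frac{\ln X}{\ln B}+4(1+B)\frac\rho\tau.$$

Choose $B=2+\sqrt u$ with $u=\frac\tau\rho\ln X$, so that $\ln B\ge\frac12\ln(2+u)$. If $u\le1$, then $\sqrt u\,\rho/\tau\le\rho/\tau$. If $u>1$, then

$$\sqrt u\,\frac\rho\tau=\frac{\ln X}{\sqrt u}\le\frac{2\ln X}{\ln(2+u)}.$$

Theorem 1 and the bound $\kappa_\tau(A)\le\rho$ from (1) now give the upper bounds.

For the lower bound, apply Lemma 2 with $X=K$ to an optimal partition, with $p_i=\|U_i\|^2/\kappa_\tau(U)$. Some $i$ and $c$ satisfy $\|U_i\|^2\ge f_{ic}>\Gamma\|U_i\|^2/\kappa_\tau(U)$. Hence $\kappa_\tau(U)>\Gamma$. ∎

**Corollary 1.** *The worst-case value of $\kappa_\tau(U)$ is $O(d/\tau)$ if and only if $\min\{\tau,\frac\tau d\ln K\}=O(1)$.*

*Proof.* With $u=\frac\tau d\ln K$, we have $\Lambda\tau/d=\min\{\tau,\ 1+u/\ln K+u/\ln(2+u)\}$. ∎

For consistent systems, the iteration bound of [6, Corollary 3.2] is proportional to the cost of the partition. Algorithm 1 therefore optimizes that bound to within a constant factor, for every matrix.

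### C. Block Sampling

To turn Lemma 2 into a lower bound with the correct dependence on $\epsilon$ and $\delta$, we need a scalar estimate.

**Lemma 3.** *Let $\Gamma\ge3/2$, $0<\epsilon\le10^{-3}$ and $0<\delta\le10^{-4}$. Let $Y\ge0$ take finitely many values, with $\mathbb EY\le1$ and $\mathbb E[Y\mathbf 1_{Y\le\Gamma}]\le3/4$. If the mean $\bar Y$ of $q$ independent copies satisfies $\Pr[|\bar Y-1|>\epsilon]\le\delta$, then $q\ge c_0\Gamma\ln(1/\delta)/\epsilon^2$.*

*Proof.* Replacing a fraction $O(\epsilon)$ of the large draws moves the mean by more than $2\epsilon$, yet changes the law of a short sample very little. The full argument is in Appendix B. ∎

**Theorem 3.** *Let $0<\epsilon,\delta<1$. In parts (b) and (c), assume also that $\epsilon\le10^{-3}$ and $\delta\le10^{-4}$.*

*(a) For every $U$, the partition of Algorithm 1 with $p_i\propto\|U_i\|^2$ gives an $(\epsilon,\delta)$-embedding whenever $q\ge C\Lambda\ln(2d/\delta)/\epsilon^2$.*

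*(b) If $d\ge2$ and $K\ge5$, there is a $U$ for which every $\tau$-partition and every distribution require $q\ge c_0\Lambda\ln(1/\delta)/\epsilon^2$.*

*(c) If $\min\{d,K\}\ge6$, there is a $U$ for which every $\tau$-partition, sampled by its block leverage scores, requires $q\ge c_0\min\{d,K\}\ln(1/\delta)/\epsilon^2$.*

*Proof.* (a) Each summand $U_i^\top U_i/(qp_i)$ has norm $\mathrm{cost}/q$, which is $O(\Lambda/q)$ by Theorems 1 and 2. Apply Fact 2.

(b) For a flat matrix, the $(c,c)$ entry of $U^\top S^\top SU$ is the mean of $q$ independent copies of $Y_c=f_{ic}/p_i$, where $i\sim p$. We have $\mathbb EY_c\le1$. If $\Lambda\ge168$, then Lemma 2 with $X=K$ supplies a column to which Lemma 3 applies, with $\Gamma=\Lambda/112$.

If $\Lambda<168$, it is enough to meet the hypothesis of Lemma 3 with $\Gamma=3/2$. When $d>\tau$, take all $|\mathcal R_c|=1$. Some column lies in a block with $p_i<2/3$, and its $Y_c$ is either zero or larger than $3/2$.

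When $d\le\tau$, take $|\mathcal R_2|=4\tau$ and all other supports of size 1. If the block containing $\mathcal R_1$ has $p_i<2/3$, use column 1. Otherwise the other blocks have total probability at most $1/3$, and

$$\mathbb E[Y_2\mathbf 1_{Y_2\le3/2}]\le\tfrac14+\tfrac32\cdot\tfrac13=\tfrac34.$$

(c) Take $|\mathcal R_1|=1$, and all other supports of size $\lfloor N/d\rfloor\ge N/(2d)$. In any partition, the block containing $\mathcal R_1$ has

$$\Pi_i\le\frac1d\Big(1+\frac{2d\tau}N\Big)\le\frac3{\min\{d,K\}}.$$

Since $Y_1\in\{0,1/\Pi_i\}$, Lemma 3 applies with $\Gamma=\min\{d,K\}/4$. ∎

Parts (a) and (b) match for $\delta\le1/d$. Part (c) shows that regrouping alone cannot restore the factor $1/\tau$ of [1, Theorem 1]. The sampling distribution must change as well.

### D. GC with Optimal Partitions

Let $m\ge2K$. Take the partition of Algorithm 1 and set

$$r_i=1+\big\lfloor(m-K)\|A_i\|^2/\mathrm{cost}\big\rfloor,$$

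assigning any leftover servers arbitrarily. We call this the *spectral network* of $A$. It satisfies

$$\|A_i\|^2/p_i\le2\,\mathrm{cost}\le C\kappa_\tau(A)\qquad\text{for all }i. \tag{7}$$

For random stragglers we use the decoding-free estimate of [1], the sum of $g_i/(qp_i)$ over the responding servers. For adversarial stragglers we use the sum of $g_i/r_i$.

**Theorem 4.** *Let $\zeta=\frac{m-q}{q(m-1)}\le\frac1q$. For every $A$:*

*(a) With random stragglers, the spectral network gives an unbiased estimate with $\mathrm{err}\le C\zeta\kappa_\tau(A)=O(\Lambda\|A\|^2/q)$.*

*(b) With the same estimate, every expansion network on $m$ servers has $\mathrm{err}\ge\zeta(\kappa_\tau(A)-\|A\|^2)$.*

*(c) With $s$ adversarial stragglers, the spectral network has $\mathrm{err}\le C\kappa_\tau(A)\,s/m=O(\Lambda\|A\|^2s/m)$.*

*Proof.* With random stragglers, $\hat g$ is the mean of $q$ vectors drawn without replacement from a population of $m$ vectors with mean $g$. Therefore

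$$\mathbb E\|\hat g-g\|^2=\zeta\Big(\sum_i\frac{\|g_i\|^2}{p_i}-\|g\|^2\Big). \tag{8}$$

Part (a) follows from $\|g_i\|\le2\|A_i\|\|z_i\|$, (7) and Theorem 2.

For (b), some block has $\|A_i\|^2/p_i\ge\kappa_\tau(A)$. In (8), take $z$ supported on this block and equal there to a top left singular vector of $A_i$.

For (c), let $s_i\le r_i$ copies of block $i$ be silent, so that $g-\hat g=\sum_i(s_i/r_i)g_i$. By Cauchy–Schwarz and (7),

$$\frac{\|g-\hat g\|^2}{4\|z\|^2}\le\sum_i\frac{s_i^2}{r_i^2}\|A_i\|^2\le\sum_is_i\frac{\|A_i\|^2}{r_i}\le C\kappa_\tau(A)\frac sm.\qquad∎$$

Thus, whenever $\kappa_\tau(A)\ge2\|A\|^2$, the spectral network is optimal for the decoding-free estimate on the given matrix, up to a constant factor.

**Remark 1.** Since $\|A_i\|\le\|U_i\|\|A\|$, the spectral network of $U$ also meets the bounds in terms of $\Lambda$ in (a) and (c). By (7) and Fact 2, its responding servers give the embedding of Theorem 3(a) as well. One network therefore serves both purposes.

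We next allow an arbitrary decoder. It may be nonlinear and randomized, and it may use $A$, $x$, the identities of the responding servers and all the labels they store. It sees no other labels.

**Theorem 5.** *Put $\theta=1/(2q)$ for random stragglers and $\theta=s/m$ for adversarial stragglers, and suppose $16/K\le\theta\le1$. There is a data matrix $U$ with orthonormal columns for which every expansion network and every decoder have*

$$\mathrm{err}\ge c_0\min\{1,\ \theta\,\Lambda_d(K\theta/16)\}.$$

*Proof.* Take $U$ from Lemma 2 with $X=K\theta/16$. The blocks with $p_i>\theta/2$ hold at most $2\tau/\theta=N/(8X)$ rows, so the lemma applies to the other blocks. Let $c$ be the column it provides, and let $J$ be the index set in (6).

If $\sum_{i\in J}p_i>\theta$, remove elements of $J$ one at a time until this sum lies in $(\theta/2,\theta]$. In either case, at most $\theta m$ servers hold a block of $J$, and

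$$\mu:=\sum_{i\in J}f_{ic}\ge\min\{1/2,\ \Gamma\theta/2\}.$$

Let $z$ equal column $c$ on the blocks of $J$, and zero elsewhere. The residuals $\pm z$ have squared norm $\mu$ and gradients $\pm2\mu e_c$. The corresponding labels agree outside $J$.

An adversary can silence all servers holding $J$. With random stragglers, they are all silent with probability at least $1-q\theta=1/2$. On this event the decoder cannot distinguish the two signs, so its squared error averaged over them is at least $4\mu^2$. Hence $\mathrm{err}\ge\mu/2$. ∎

By (2), $\Lambda_d(K\theta/16)\ge\Lambda/2$ when $\theta\ge16/\sqrt K$. For $m\ge2K$ and $\|A\|=1$, the optimal worst-case error is therefore

$$\Theta\big(\min\{1,\Lambda/q\}\big)\ \text{ for }q\le\frac{\sqrt K}{32},\qquad \Theta\big(\min\{1,\Lambda s/m\}\big)\ \text{ for }\frac sm\ge\frac{16}{\sqrt K}.$$

### E. Overlapping Blocks

Theorem 5 holds however many servers are used, so replicating whole blocks does not remove the dependence on $K$. We now replicate rows *before* forming the blocks, using the standard device of splitting heavy rows.

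A *$\gamma$-splitting* $\tilde U$ replaces each row $u_j$ by rows $\sqrt{w_{jk}}\,u_j$, where $w_{jk}>0$ and $\sum_kw_{jk}=1$. It adds at most $\gamma N$ rows in this way, and is then padded with fewer than $\tau$ zero rows to a multiple of $\tau$. Splitting the labels in the same way preserves the objective and its gradient.

**Theorem 6.** *For $1/K\le\gamma\le1/8$,*

$$\max_U\ \min_{\gamma\text{-splittings }\tilde U}\ \kappa_\tau(\tilde U)=\Theta\big(\Lambda_d(1/\gamma)\big).$$

*Proof.* Split row $j$ into $\max\{1,\lceil\gamma N\|u_j\|^2/d\rceil\}$ equal copies. This adds at most $\gamma N$ rows. After padding there are at most $2N$ rows, each of squared norm at most $d/(\gamma N)$. Theorem 2 with $X=2/\gamma$ gives cost $O(\Lambda_d(2/\gamma))$.

Conversely, take $U$ from Lemma 2 with $X=1/(8\gamma)$. Any $\gamma$-splitting alters at most $N/(8X)$ rows of $U$. In an optimal partition of $\tilde U$, let $\mathcal K_i$ be the unaltered rows of $U$ in block $i$, and let $p_i=\|\tilde U_i\|^2/\kappa_\tau(\tilde U)$. Some $i$ and $c$ satisfy $\|\tilde U_i\|^2\ge f_{ic}>\Gamma p_i$, so $\kappa_\tau(\tilde U)>\Lambda_d(1/(8\gamma))/112$. The two bounds have the same order by (2). ∎

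Any fixed fraction of additional rows thus gives cost $O(1+d/\tau)$, the least order permitted by (1). Applied to $\tilde U$, the proofs of Theorems 3(a), 4(a) and 4(c) then give the same guarantees with $1+d/\tau$ in place of $\Lambda$.

## IV. Conclusion and Future Work

We determined the worst-case benefit of choosing the blocks in block sampling and in expansion networks. Disjoint blocks of size $\tau$ replace the dimension $d$ by $\Lambda$, and a partition within a constant factor of the least cost can be found in polynomial time. The dependence on the number of blocks is the price of disjointness, and a constant fraction of overlap removes it.

Two questions remain. For constant failure probability, the bounds of Theorem 3 differ by a factor of $\log d$, and we do not know the correct logarithm there. Also, Algorithm 1 has large constants and is slower than solving one least squares problem, so a nearly linear-time version would be needed in practice.

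## Appendix A: Proofs of Subsection III-A

*Proof of Lemma 1.* Let $k_0=\lceil\log_2N\rceil$. Round each $y_{j\beta}$ up or down to a multiple of $2^{-k_0}$, keeping zero entries zero and each item's total equal to 1. Every load grows by at most $2N2^{-k_0}\le2$.

Suppose now that all entries are multiples of $2^{-k}$ with $k\ge1$, and let $M_k$ be the largest load. Each item $j$ has an even number of entries that are odd multiples of $2^{-k}$. Pair these entries arbitrarily. For each pair $\pi=(j,\beta,\beta')$ define

$$w_\pi=2^{-k/2}\begin{pmatrix}e_\beta\otimes v_{j\beta}\\e_{\beta'}\otimes v_{j\beta'}\end{pmatrix},$$

where $e_\beta$ is a standard basis vector indexed by the bins. Then $\|w_\pi\|^2\le4\cdot2^{-k}$.

Each of the two diagonal halves of $\sum_\pi w_\pi w_\pi^\top$ is block diagonal, with one block per bin. Each paired entry is at least $2^{-k}$ and belongs to one pair, so the block of bin $\beta$ is dominated by $\sum_jy_{j\beta}v_{j\beta}v_{j\beta}^\top$. By (3), $\|\sum_\pi w_\pi w_\pi^\top\|\le2M_k$. Fact 1 gives signs such that

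$$E=\sum_\pi\sigma_\pi w_\pi w_\pi^\top\qquad\text{satisfies}\qquad\|E\|\le13\sqrt{8M_k2^{-k}}.$$

For each pair, add $\sigma_\pi2^{-k}$ to $y_{j\beta}$ and subtract it from $y_{j\beta'}$. All entries become nonnegative multiples of $2^{-(k-1)}$. The totals are unchanged, and the support does not grow.

The change in $\sum_jy_{j\beta}v_{j\beta}v_{j\beta}^\top$ is the difference of two principal submatrices of $E$. Hence $M_{k-1}\le M_k+2\|E\|$, which implies

$$\sqrt{M_{k-1}}\le\sqrt{M_k}+13\sqrt8\cdot2^{-k/2}.$$

After $k_0$ steps the assignment is integral, and

$$\sqrt{M_0}\le\sqrt3+\frac{13\sqrt8}{\sqrt2-1}<100.$$

Each step makes one call to Fact 1 on an instance of polynomial size. ∎

## Appendix B: Proofs of Subsection III-C

*Proof of Lemma 3.* We use a change of measure. By Markov's inequality, $\omega:=\Pr[Y\le3\Gamma/4]\ge1/9$.

Fix $G\ge\Gamma$ and $\eta\in[0,1]$, and put $\alpha=\Pr[Y>G]\le1/G$. Independently mark each draw exceeding $G$ with probability $\eta$. Form a second sample by replacing each marked draw with a fresh copy of $Y$ conditioned on $Y\le3\Gamma/4$.

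The likelihood ratio of one modified draw is $1-\eta$ on $\{Y>G\}$, is $1+\eta\alpha/\omega$ on $\{Y\le3\Gamma/4\}$, and is 1 elsewhere. Its second moment is

$$1+\eta^2\alpha+\eta^2\alpha^2/\omega\le e^{10\eta^2\alpha}.$$

By Cauchy–Schwarz, the mean of the second sample lies outside $[1-\epsilon,1+\epsilon]$ with probability at most $\sqrt\delta\,e^{5q\eta^2\alpha}$.

Let $Z$ be the sum of the marked draws divided by $q$. Each replacement removes at least a quarter of a draw's value, so the two means differ by at least $Z/4$. Consequently,

$$\Pr[Z>8\epsilon]\le2\sqrt\delta\,e^{5q\eta^2\alpha}. \tag{9}$$

We apply (9) twice.

*Step 1: very large draws are rare.* Take $G=G_1:=\max\{\Gamma,8\epsilon q\}$. If $q\alpha>1/10$, choose $\eta=1/(10q\alpha)$. Some draw is then marked with probability at least $1-e^{-1/10}>0.09$, and a single mark forces $Z>8\epsilon$. The right side of (9) is at most $0.02\,e^{1/2}<0.04$, a contradiction. So $q\alpha\le1/10$.

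With probability at least $0.9-\delta$, no draw exceeds $G_1$ and $\bar Y\ge1-\epsilon$. Therefore

$$\mathbb E[Y\mathbf 1_{Y\le G_1}]\ge(0.9-\delta)(1-\epsilon)\ge7/8.$$

It follows that $\mathbb E[Y\mathbf 1_{\Gamma<Y\le G_1}]\ge1/8$, and in particular that $G_1=8\epsilon q$.

*Step 2: the remaining large draws move the mean.* Take $G=\Gamma$ and $\eta=512\epsilon\le1$. Let $Z'\le Z$ be the contribution of the marked draws that are at most $G_1$. It is a sum of independent terms in $[0,8\epsilon]$, with mean $\mu\ge\eta/8=64\epsilon$ and variance at most $8\epsilon\mu$.

Chebyshev's inequality gives $\Pr[Z'\le\mu/2]\le32\epsilon/\mu\le1/2$. Hence (9) yields $1/2\le2\sqrt\delta\,e^{5q\eta^2/\Gamma}$. Since $\delta\le4^{-4}$,

$$q\ge\frac\Gamma{5\eta^2}\ln\frac1{4\sqrt\delta}\ge\frac{\Gamma\ln(1/\delta)}{20\cdot512^2\,\epsilon^2}.\qquad∎$$

## References

[1] N. Charalambides, M. Pilanci and A. O. Hero III, "Gradient coding with iterative block leverage score sampling," arXiv:2308.03096.

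[2] N. Charalambides, M. Pilanci and A. O. Hero III, "Weighted gradient coding with leverage score sampling," arXiv:2002.02291.

[3] U. Oswal, S. Jain, K. S. Xu and B. Eriksson, "Block CUR: Decomposing matrices using groups of columns," *ECML PKDD*, 2018.

[4] N. S. Manoj and M. Ovsiankin, "The change-of-measure method, block Lewis weights, and approximating matrix block norms," arXiv:2311.10013.

[5] M. Martínez Aguilar and L. Grigori, "Block leverage score homogenizers for parallel, optimal-dimension subspace embeddings," arXiv:2612.18422.

[6] D. Needell and R. Ward, "Batched stochastic gradient descent with weighted sampling," arXiv:1608.07641.

[7] D. Csiba and P. Richtárik, "Importance sampling for minibatches," arXiv:1602.02283.

[8] D. Needell and J. A. Tropp, "Paved with good intentions: Analysis of a randomized block Kaczmarz method," arXiv:1208.3805.

[9] A. W. Marcus, D. A. Spielman and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, vol. 182, 2015.

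[10] R. Kyng, K. Luh and Z. Song, "Four deviations suffice for rank 1 matrices," *Adv. Math.*, vol. 375, 2020.

[11] E. Ezeunala and H. Jiang, "Kadison–Singer in deterministic polynomial time," arXiv:2609.17266.

[12] T. Kathuria, "A walk from free probability to matrix discrepancy II: Weaver's problem and the Kadison–Singer conjecture," arXiv:2609.18913.

[13] A. Jadbabaie, A. Saberi and S. Sra, "Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time," arXiv:2609.23855.

[14] L. Lovász, J. Spencer and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combin.*, vol. 7, 1986.

[15] R. Tandon, Q. Lei, A. G. Dimakis and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," *ICML*, 2017.

[16] N. Raviv, I. Tamo, R. Tandon and A. G. Dimakis, "Gradient coding from cyclic MDS codes and expander graphs," arXiv:1707.03858.

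[17] Z. Charles, D. Papailiopoulos and J. Ellenberg, "Approximate gradient coding via sparse random graphs," arXiv:1711.06771.

[18] S. Wang, J. Liu and N. Shroff, "Fundamental limits of approximate gradient coding," arXiv:1901.08166.

[19] M. Glasgow and M. Wootters, "Approximate gradient coding with optimal decoding," arXiv:2006.09638.

[20] R. Bitar, M. Wootters and S. El Rouayheb, "Stochastic gradient coding for straggler mitigation in distributed learning," *IEEE J. Sel. Areas Inf. Theory*, vol. 1, 2020.

[21] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[22] D. Gross and V. Nesme, "Note on sampling without replacing from a finite collection of matrices," arXiv:1001.2738.

[23] I. Holyer, "The NP-completeness of edge-coloring," *SIAM J. Comput.*, vol. 10, 1981.
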